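# Fast Hybrid Matrix Completion with Logarithmically Many SVDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Qian, Shen and Xu (2016) solve the Nuclear Norm penalized Least Square problem (NNLS) by running ADMM until the rank is identified and then applying a Riemannian Newton method. Their quadratic convergence theorem assumes strict complementarity and does not bound the length of the first phase. It also assumes a restricted strong convexity condition, which we show fails for every completion problem with a missing entry and a nonzero solution.

We prove a quantitative theorem for noisy matrix completion. Suppose that a $\mu$-incoherent $n\times n$ matrix of rank $r$ is sampled independently and uniformly, at $Cn(\mu r+\log n)^2$ or more entries in expectation. Suppose also that the noise is independent and sub-Gaussian, and that the penalty is above the noise level. Then, with high probability, the solution is unique and has rank at most $r$. If the singular values of the signal are separated from the threshold set by the penalty, a long-step first phase identifies the rank and enters the region of quadratic convergence after a number of partial SVDs that is logarithmic in $n$ and in the ratio of signal to threshold. The sample size does not depend on the condition number.

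## Introduction

A low rank matrix $M\in\mathbb R^{m\times n}$ is often estimated from noisy linear measurements $b$ by solving NNLS:

$$\min_X\ F(X):=\tfrac12\|\mathcal A(X)-b\|^2+\lambda\|X\|_* .\tag{1}$$

Convex solvers for (1) compute a large partial SVD in every iteration. Riemannian solvers avoid these SVDs and can converge quadratically, but they need the rank $r^*$ of the solution $X^*$ and a good starting point. The hybrid method HADMNT of Zhou et al. (2016) obtains both from $K$ steps of ADMM, and then runs Riemannian Newton (NT) on the manifold $\mathcal M_{r^*}$ of matrices of rank $r^*$. Their Theorem 4 says that some finite $K$ gives quadratic convergence, provided that $r^*$ is small (A.1) and

- **A.2** $0$ lies in the relative interior of $\partial F(X^*)$;
- **A.3** for some $\gamma>0$, $\|\mathcal A(X-X^*)\|^2\ge\gamma\|X-X^*\|_F^2$ for all $X\in\mathcal M_{r^*}$.

The theorem leaves open how large $K$ is, although $K$ counts the expensive SVDs. It also does not cover matrix completion, the subject of their experiments, because A.3 is false there (Lemma 1).

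Later work weakened the hypotheses, but its guarantees remain asymptotic or depend on unknown constants of the instance. Liang, Fadili, and Peyré (2017) study identification by ADMM under nondegeneracy. Bareilles, Iutzeler, and Malick (2023) obtain quadratic convergence from nondegeneracy and a positive definite Riemannian Hessian, and Lee et al. (2024) give a rank-identifying hybrid for nuclear norm problems. Lee and Wright (2026) treat proximal Newton methods under an error bound. Identification times have been bounded in terms of margins and growth constants (Nutini, Schmidt, and Hare 2019; Díaz et al. 2026). Global geometric rates are known under restricted isometry type conditions (Eghbali and Fazel 2017), which entry sampling does not satisfy, and up to statistical precision (Agarwal, Negahban, and Wainwright 2012).

For the exact solution of (1) in noisy completion, the closest result we know is that of Chen et al. (2020). For an $n\times n$ matrix with condition number $\kappa$, sampling rate $q$ and noise level $\sigma$, they show that the solution is very close to a matrix of rank $r$ when

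$$nq\gtrsim\kappa^4\mu^2r^2\log^3n,\qquad \sigma\sqrt{n/q}\lesssim\sigma_r(M)\big/\sqrt{\kappa^4\mu r\log n}.$$

We work with independent uniform sampling and independent sub-Gaussian noise. In the square case our conditions are

$$nq\gtrsim(\mu r+\log n)^2,\qquad \lambda\gtrsim\sigma\sqrt{nq}.$$

Put $\tau=\lambda/q$. With high probability the following hold.

1. The solution is unique and has rank at most $r$. A long-step thresholding iteration converges to it at a constant linear rate, through iterates of rank at most $r$ (Theorem 3).
2. If no singular value of $M$ is within $\tau/4$ of $\tau$, then $K=O(\log n+\log(1+\|M\|/\tau))$ steps identify $r^*$ and start NT in its region of quadratic convergence (Theorem 5). With the smallest admissible $\lambda$, this covers every signal with $\sigma_r(M)\gtrsim\sigma\sqrt{n/q}$.
3. Under the same separation, or almost surely if the noise has a density, the original HADMNT also converges quadratically for large $K$. However, in a natural regime ADMM needs $\Omega(q^{-1/2})$ steps to reach even constant relative accuracy, whatever its penalty parameter (Corollary 6).

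The ingredients of our first phase are known. The step $1/q$ comes from singular value projection (Jain, Meka, and Dhillon 2010), and decreasing thresholds from continuation methods (Mazumder, Hastie, and Tibshirani 2010; Ma, Goldfarb, and Chen 2011). The analysis uses leave-one-out sequences (Ma et al. 2020; Ding and Chen 2020). Power series for perturbed singular vectors appear in Jain and Netrapalli (2015), who draw fresh samples in each step. Our new step is to apply the leave-one-out comparison to a Krylov block of the perturbation instead of to singular vectors. This requires no spectral gap, and it is what removes $\kappa$.

## Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $N=m+n$. The operator $S_t$ replaces each singular value $s$ of a matrix by $(s-t)_+$. The letters $c$ and $C$ denote positive absolute constants.

### Fixed Rank Manifold

We use the geometry of Zhou et al. (2016). A point of $\mathcal M_r$ is written $UBV^T$, where $U,V$ have orthonormal columns and $B\succ0$. The manifold carries the quotient of the metric

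$$\|\dot UB\|_F^2+\|\dot B\|_F^2+\|\dot VB\|_F^2 .\tag{2}$$

The retraction sends a horizontal vector $(\dot U,\dot B,\dot V)$ to

$$\big(\mathrm{uf}(U+\dot U),\ B^{1/2}\exp(B^{-1/2}\dot BB^{-1/2})B^{1/2},\ \mathrm{uf}(V+\dot V)\big),\tag{3}$$

where $\mathrm{uf}(Y)=Y(Y^TY)^{-1/2}$. The objective is smooth on $\mathcal M_r$ because $\|UBV^T\|_*=\operatorname{tr}B$.

### Assumptions

Let $M$ have rank $r\ge1$, and let $U_0,V_0$ be orthonormal bases of its column and row spaces. Define

$$\nu=\max\Big\{\max_i\|U_0^Te_i\|^2,\ \max_j\|V_0^Te_j\|^2,\ \frac{\log N}{N}\Big\}.$$

For a square $\mu$-incoherent matrix, $n\nu\le\mu r+\log n$.

- **B.1** Each index $(i,j)$ belongs to $\Omega$ independently with probability $q$, and $\mathcal A(X)=(X_{ij})_{(i,j)\in\Omega}$.
- **B.2** $b_{ij}=M_{ij}+\varepsilon_{ij}$. The $\varepsilon_{ij}$ are independent of each other and of $\Omega$, and $\mathbb E e^{s\varepsilon_{ij}}\le e^{\sigma^2s^2/2}$ for all real $s$.
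- **B.3** For a sufficiently small absolute constant $c_0$,
$$\alpha:=\max\big\{\nu\sqrt{N/q},\ \sigma\sqrt{Nq}/\lambda\big\}\le c_0 .$$

The case $\sigma=0$ is allowed, with any $\lambda>0$. Throughout, $\tau=\lambda/q$. The next lemma explains why A.3 has to be replaced.

**Lemma 1.** *If $\mathcal A$ samples entries, at least one entry is unobserved, and $r^*\ge1$, then A.3 is false.*

This does not contradict Lemma 2 of Zhou et al., which checks the inequality only for differences $X-X^*$ of bounded spikiness.

## First-Order Methods for NNLS

With $f(Y)=\frac12\|\mathcal A(Y)-b\|^2$, a parameter $\beta>0$ and zero initial values, the ADMM of Zhou et al. is

$$\begin{aligned}X^{(k+1)}&=S_{\lambda/\beta}(Y^{(k)}-\Lambda^{(k)}/\beta),\\ Y^{(k+1)}&=\operatorname{prox}_{f/\beta}(X^{(k+1)}+\Lambda^{(k)}/\beta),\\ \Lambda^{(k+1)}&=\Lambda^{(k)}-\beta(Y^{(k+1)}-X^{(k+1)}).\end{aligned}\tag{4}$$

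It fills in the missing entries slowly.

**Lemma 2.** *Let $\mathcal A$ sample entries. For every $\beta>0$ and $k\ge1$, the part of the iterate $X^{(k)}$ of (4) outside $\Omega$ has Frobenius norm at most $(k-1)\|b\|$.*

We therefore use Long-Step Thresholding (LST). Let $J$ be the least integer $J\ge0$ with $2^J\tau\ge\|q^{-1}\mathcal A^*(b)\|$. Starting from $X^{(0)}=0$, set

$$X^{(k+1)}=S_{\tau_k}\big(W(X^{(k)})\big),\qquad W(X):=X+q^{-1}\mathcal A^*(b-\mathcal A(X)),\qquad \tau_k=2^{(J-k)_+}\tau .\tag{5}$$

For $k\ge J$ this is the proximal gradient method for (1) with step $1/q$. Its usual convergence theory requires a step below $2$, so the following theorem relies on the random sampling.

**Theorem 3.** *Under B.1–B.3, the following hold with probability at least $1-N^{-10}\log_2(2+\|M\|/\tau)$.*

1. *Problem (1) has a unique solution $X^*$, and $\|W(X^*)-M\|\le\tau/8$. Moreover $\operatorname{rank}X^*\le r$, $\|X^*-M\|\le9\tau/8$, and $\max_{ij}|X^*_{ij}-M_{ij}|\le C\nu\tau$.*
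2. *Every $\xi$ in the tangent space of $\mathcal M_{r^*}$ at $X^*$ satisfies*
$$\tfrac q2\|\xi\|_F^2\le\|\mathcal A(\xi)\|^2\le\tfrac{3q}2\|\xi\|_F^2.\tag{6}$$
3. *We have $\|M\|/3\le2^J\tau\le\max\{\tau,4\|M\|\}$. All iterates of (5) have rank at most $r$, and*
$$\|X^{(k)}-X^*\|_F\le8\sqrt N\,\tau\,2^{-(k-J)}\qquad(k\ge J).$$

In particular, each step of (5) needs at most $r+1$ singular triplets of a matrix that is the sum of a matrix of rank at most $r$ and a matrix supported on $\Omega$.

## Hybrid Methods

### Riemannian Optimization Phase

A step of NT solves $\operatorname{Hess}F(X)[\zeta]=-\operatorname{grad}F(X)$ in the metric (2) and then applies the retraction (3). Its local quadratic convergence is classical (Absil, Mahony, and Sepulchre 2008). To bound $K$ we need the size of the region of convergence.

**Lemma 4.** *Let $\mathcal A$ sample entries, and let $X^*\ne0$ solve (1) and satisfy (6). Suppose that $N\le\vartheta$, $1/q\le\vartheta$, and the nonzero singular values of $X^*/\tau$ lie in $[1/\vartheta,\vartheta]$. There is an absolute constant $c$ such that the NT step $X_+$ from any $X\in\mathcal M_{r^*}$ with $\|X-X^*\|_F\le\vartheta^{-c}\tau$ is well defined, and*

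$$\|X_+-X^*\|_F\le\vartheta^c\|X-X^*\|_F^2/\tau .$$

### The Hybrid Algorithm

> **Algorithm 1: HLSTNT for problem (1)**
>
> **Input:** $\Omega,b,q,\lambda,K$.
>
> **Phase 1.** Compute $X^{(1)},\dots,X^{(K)}$ by (5). If $X^{(K)}=0$, return $0$.
>
> **Phase 2.** Starting from $\hat X_0=X^{(K)}$, generate $\hat X_1,\hat X_2,\dots$ by NT on the manifold of matrices of rank $\operatorname{rank}X^{(K)}$.

Define

$$\eta=\min\Big\{\tau,\ \min_i|\sigma_i(W(X^*))-\tau|\Big\},\qquad \vartheta=N(\|M\|+\tau)/\eta .$$

Our main result follows. If $r^*=0$, its statements about NT mean that the algorithm returns $X^*=0$.

**Theorem 5.** *Suppose B.1–B.3 hold. On the event of Theorem 3:*

1. *If no singular value of $M$ lies in $(3\tau/4,5\tau/4)$, then $\eta\ge\tau/8$, and $r^*$ is the number of singular values of $M$ above $\tau$. Without this separation, $\eta>0$ almost surely if every $\varepsilon_{ij}$ has a density.*
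2. *If $\eta>0$ and $K\ge C\log\vartheta$, then $\operatorname{rank}X^{(k)}=r^*$ for all $k\ge K$. Phase 2 is well defined, and the errors $\delta_l=\|\hat X_l-X^*\|_F/\tau$ satisfy*
$$\delta_{l+1}\le\vartheta^c\delta_l^2,\qquad \delta_l\le2^{-2^l}.$$
3. *If $\eta>0$ and Phase 1 is replaced by ADMM (4) with any $\beta>0$, the conclusions of part 2 hold for all sufficiently large $K$.*

**Remark.** Under the separation in part 1, Theorem 3(3) shows that $K=\lceil C(J+\log N)\rceil$ suffices. This number is computed from the data. Accuracy $\|\hat X_l-X^*\|_F\le\epsilon\tau$ then costs $O(\log N+\log(1+\|M\|/\tau))$ partial SVDs and $\lceil\log_2\log_2(1/\epsilon)\rceil$ Newton steps, for $\epsilon\le1/4$.

No choice of $\beta$ lets ADMM approach the solution this quickly.

**Corollary 6.** *On the event of Theorem 3, suppose that $q\le1/4$, $\sigma_r(M)\ge2\tau$ and $\|b\|^2\le4q\|M\|_F^2$. For every $\beta>0$, the iterates of (4) satisfy $\|X^{(k)}-X^*\|_F>\frac14\|X^*\|_F$ for all $k\le1/(10\sqrt q)$.*

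Since $\mathbb E\|b\|^2\le q(\|M\|_F^2+mn\sigma^2)$, the condition on $b$ is the typical case when the noise is no larger than an average entry. Take $m=n$, $\mu r=O(\log n)$, $q\asymp\log^2n/n$ and $\|M\|/\tau\le n^{O(1)}$. Then ADMM needs $\Omega(\sqrt n/\log n)$ SVDs to reach constant relative accuracy, whereas LST reaches the Newton region with $O(\log n)$.

## Conclusion

Under B.1–B.3 and a separation of the signal from the threshold, the hybrid approach solves noisy matrix completion with logarithmically many partial SVDs followed by quadratically convergent Newton steps. Neither A.2 nor A.3 is assumed.

The result concerns random entry sampling, not general operators, and it treats SVDs and Newton equations as exact. We report no experiments. Our sample size is quadratic in $r$. A linear dependence is known for noiseless recovery (Chen 2015); see also Cai, Lu, and You (2026) for Riemannian methods on the unpenalized problem. We do not know whether Theorem 3 holds with a linear dependence.

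## Supplement: Proofs

### Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $(i,j)\notin\Omega$. Choose $X_0$ of rank $r^*-1$ whose row $i$ and column $j$ vanish. For $s\ne0$, the matrix $X_s=X_0+se_ie_j^T$ has rank $r^*$. As $s\to\infty$, $\mathcal A(X_s-X^*)$ is constant while $\|X_s-X^*\|_F\to\infty$. ∎

*Proof of Lemma 2.* Put $Z^{(k)}=Y^{(k)}+\Lambda^{(k)}/\beta$. For $k\ge1$, (4) gives $\Lambda^{(k)}=\nabla f(Y^{(k)})$, $Y^{(k)}=\operatorname{prox}_{f/\beta}(Z^{(k)})$ and

$$Z^{(k+1)}=Z^{(k)}+S_{\lambda/\beta}(2Y^{(k)}-Z^{(k)})-Y^{(k)} .$$

This is the Douglas–Rachford map, which is firmly nonexpansive (Lions and Mercier 1979). Also $Z^{(1)}=0$ and $Y^{(1)}=\mathcal A^*(b)/(1+\beta)$. Therefore

$$\|Z^{(k+1)}-Z^{(k)}\|_F\le\|S_{\lambda/\beta}(2Y^{(1)})-Y^{(1)}\|_F\le\|Y^{(1)}\|_F\le\|b\|.$$

Outside $\Omega$ every multiplier vanishes, so $Z^{(k)}=Y^{(k)}=X^{(k)}$ there. Summing over $k$ proves the claim. ∎

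### Symmetric form

In the proof of Theorem 3 the constants $C$ do not depend on $c_0$, which is chosen last. Since $N\nu\ge\max\{2,\log N\}$, B.3 implies

$$N^{-1/2}\le\alpha,\qquad 1/q\le N,\qquad \nu\log N/q\le\alpha^2,\qquad Nq\ge c_0^{-2}\log^2N .\tag{7}$$

In particular, $N$ is large.

We replace each $m\times n$ matrix $X$ by the symmetric matrix $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ and keep the same letter. This preserves the spectral norm, multiplies the Frobenius norm by $\sqrt2$, doubles the rank, and commutes with $S_t$. Put $U=\operatorname{diag}(U_0,V_0)$ and $P=UU^T$, so that $PM=M$.

Let $\Xi$ and $E$ be the symmetric forms of the matrices with entries $q^{-1}1_\Omega(i,j)-1$ and $q^{-1}1_\Omega(i,j)\varepsilon_{ij}$. With $\circ$ denoting the entrywise product,

$$W(X)=M+H(X),\qquad H(X):=E+\Xi\circ(M-X).$$

We will use matrices $G$ with $N$ square-summable rows. Write $G[j]$ for row $j$, viewed as a column vector, and put

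$$\rho(G)=\max\{1,\ \max_j\|G[j]\|/\sqrt\nu\}.$$

### Krylov blocks

For symmetric $H$ with $\|H\|\le t/8$, define

$$G(H,t)=\big[\,U,\ (2H/t)U,\ (2H/t)^2U,\ \dots\big].$$

Then $G=[U,\,2HG/t]$ and $\|G\|\le2$. If $\|H\|>t/8$, we set $G(H,t)=0$.

**Lemma 7.** *Let $\|H\|\le t/8$, $X=S_t(M+H)$ and $G=G(H,t)$. Let $Q$ be an orthonormal eigenbasis for the eigenvalues of $M+H$ of modulus at least $t$. Then:*

1. *$\operatorname{rank}X\le\operatorname{rank}M$, and $Q=GL$ with $\|L\|\le2$.*
2. *$\|M-X\|\le9t/8$, and $M-X=G\Gamma G^T$ with $\|\Gamma\|\le8t$.*

*Proof.* The rank bound is Weyl's inequality. Write $(M+H)Q=Q\Theta$ with $\Theta$ diagonal. The matrix $MQ\Theta^{-1}=Q-HQ\Theta^{-1}$ equals $UL_0$ with $\|L_0\|\le9/8$. Iterating $Q=UL_0+HQ\Theta^{-1}$ gives

$$Q=\sum_{s\ge0}(2H/t)^sU\cdot L_0\big(\tfrac t2\Theta^{-1}\big)^s .$$

The coefficients have norms at most $\frac98 2^{-s}$, which proves part 1.

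Put $D=M-X$. Thresholding moves $M+H$ by at most $t$, so $\|D\|\le9t/8$. The matrix $HG$ is $t/2$ times $G$ with its first block deleted. Hence

$$(I-P)HQ=HGL-U(U^THQ)=GL_1,\qquad\|L_1\|\le9t/8 .$$

Since $(I-P)Q\Theta=(I-P)HQ$ and $X=Q\Theta(I-t|\Theta|^{-1})Q^T$,

$$(I-P)D=-GL_1(I-t|\Theta|^{-1})L^TG^T=:G\Gamma_1G^T,\qquad\|\Gamma_1\|\le9t/4 .$$

Finally,

$$D=U(U^TDU)U^T+U(U^TG)\Gamma_1^TG^T+G\Gamma_1G^T,$$

and $U$ is the first block of $G$. The three coefficients have norms summing to at most $(1+4+2)\frac98t\le8t$. ∎

**Lemma 8.** *Let $(H,t,X,G)$ and $(H',t',X',G')$ be as in Lemma 7, and put $\Delta=X-X'$. Then*

$$\Delta=GA^T+BG'^T,\qquad\|A\|_F,\|B\|_F\le2\|\Delta\|_F.\tag{8}$$

*If $t=t'$ and $d=\|(H-H')G'\|_F$, then $\|G-G'\|_F\le3d/t$ and $\|\Delta\|_F\le6d$.*

*Proof.* We have $\Delta=QQ^T\Delta+(I-QQ^T)\Delta Q'Q'^T$, so (8) follows from Lemma 7(1). If $t=t'$, then

$$G-G'=\big[\,0,\ \tfrac2tH(G-G')+\tfrac2t(H-H')G'\big].$$

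Thus $\|G-G'\|_F\le\frac14\|G-G'\|_F+2d/t$, which gives the first bound. As $\|H-H'\|\le t/4$, it follows that $\|(H-H')G\|_F\le2d$. Firm nonexpansiveness of $S_t$ and (8) now give

$$\|\Delta\|_F^2\le\langle\Delta,H-H'\rangle\le2\|\Delta\|_F(2d+d).\qquad∎$$

### Leave-one-out sequences

Let $\bar J$ be the least nonnegative integer with $2^{\bar J}\tau\ge2\|M\|$. Put

$$t_k=2^{(\bar J-k)_+}\tau\quad(k\ge0),\qquad t_{-1}=t_0,\qquad k_0=\bar J+\lceil4\log_2N\rceil .$$

These numbers are deterministic, and $t_{k-1}\le2t_k$. Define

$$H_{-1}=0,\qquad X_{k+1}=S_{t_k}(M+H_k),\qquad H_{k+1}=H(X_{k+1}),\qquad G_k=G(H_k,t_k).$$

Note that $X_0=0$. For $1\le l\le N$, define $H_k^l,X_k^l,G_k^l$ by the same recursion, with row and column $l$ of $E$ and $\Xi$ set to zero. These sequences are independent of row $l$ of $(E,\Xi)$. Row $l$ of $H_k^l$ vanishes, so

$$\|G_k^l[l]\|\le\sqrt\nu .\tag{9}$$

Put $\omega_l(G,G')=\big\|\sum_j\Xi_{lj}G[j]G'[j]^T\big\|$.

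We use three published inequalities.

- *Matrix Bernstein* (Tropp 2012). Let $Y_j$ be independent centered matrices of size at most $N\times N$, with $\|Y_j\|\le R$ and $\|\sum\mathbb EY_jY_j^T\|,\|\sum\mathbb EY_j^TY_j\|\le v$. Then $\|\sum Y_j\|\le C(\sqrt{v\log N}+R\log N)$ with probability at least $1-N^{-20}$.
- *Independent entries* (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13). Let $Y$ be symmetric of order $N$, with independent centered entries on and above the diagonal, $|Y_{ij}|\le R$ and $\max_i\sum_j\mathbb EY_{ij}^2\le v$. Then $\|Y\|\le C(\sqrt v+R\sqrt{\log N})$ with probability at least $1-N^{-20}$.
- *Sub-Gaussian sums* (Hsu, Kakade, and Zhang 2012). For fixed vectors $v_j$ with $\Sigma=\sum v_jv_j^T$ and noise as in B.2, $\|\sum\varepsilon_jv_j\|^2\le C\sigma^2(\operatorname{tr}\Sigma+\|\Sigma\|\log N)$ with probability at least $1-N^{-20}$.

**Lemma 9.** *With the probability stated in Theorem 3, $\|\Xi\|\le C\sqrt{N/q}$ and $\|E\|\le C\alpha\tau$. On the same event, for all $l$ and all $-1\le k,k'\le k_0$ with $|k-k'|\le1$,*

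$$\omega_l(G_k^l,G_{k'}^l)\le C\alpha\,\rho(G_k^l)\rho(G_{k'}^l),\qquad\Big\|\sum_jE_{lj}G_k^l[j]\Big\|\le C\alpha\tau\sqrt\nu\,\rho(G_k^l).\tag{10}$$

*Proof.* For $\Xi$, apply the second inequality with $v=N/q$ and $R=1/q$.

For $E$, truncate the noise at $C\sigma\sqrt{\log N}$. With probability $1-N^{-20}$ this changes no entry, and recentering changes each noise entry by at most $\sigma N^{-20}$. The second inequality and (7) give

$$\|E\|\le C\sigma\big(\sqrt{N/q}+q^{-1}\log N\big)\le C\sigma\sqrt{N/q}\le C\alpha\tau .$$

By Chernoff's bound and (7), every row and column contains at most $2Nq$ observations, except with probability $N^{-20}$.

Now condition on everything outside row and column $l$. This fixes $G=G_k^l$ and $G'=G_{k'}^l$, whose rows span spaces of dimension at most $N$. Write $\rho,\rho'$ for $\rho(G),\rho(G')$. Matrix Bernstein applies with $v=4\nu\max\{\rho,\rho'\}^2/q$ and $R=\nu\rho\rho'/q$. By (7), it gives the first bound in (10).

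Condition also on $\Omega$, and let $\Sigma=q^{-2}\sum G[j]G[j]^T$, summed over the observed positions $j$ in row $l$. Then

$$\operatorname{tr}\Sigma\le2N\nu\rho^2/q,\qquad\|\Sigma\|\le q^{-1}(\omega_l(G,G)+4)\le C\rho^2/q .$$

Since $\log N\le N\nu$, the third inequality gives the second bound in (10).

There are at most $CN(k_0+2)$ events, and $\bar J\le3\log_2(2+\|M\|/\tau)$. A union bound completes the proof. ∎

From now on we work on this event. For $x\ge1$, call $G$ *$(k,x)$-regular* if $\rho(G)\le x$ and, for every $l$,

$$\rho(G_k^l)\le x,\qquad\|G-G_k^l\|_F\le x\sqrt\nu .$$

**Lemma 10.** *For arbitrary $G,G',\Gamma,A$,*

$$\|\Xi\circ(G\Gamma G^T)\|\le C\alpha\rho(G)^2\|\Gamma\|,\tag{11}$$

$$\|(\Xi\circ(GA^T))G'\|_F\le C\alpha\rho(G)\rho(G')\|A\|_F.\tag{12}$$

*If $G$ is $(k,x)$-regular and $G'$ is $(k',x')$-regular, with $k,k'$ as in Lemma 9, then for every $B$,*

$$\|(\Xi\circ(BG^T))G'\|_F\le C\alpha xx'\|B\|_F.\tag{13}$$

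*Proof.* For vectors $y_i,z_j$ in a Hilbert space,

$$\Big|\sum_{ij}\Xi_{ij}\langle y_i,z_j\rangle\Big|\le\|\Xi\|\Big(\sum_i\|y_i\|^2\Big)^{1/2}\Big(\sum_j\|z_j\|^2\Big)^{1/2}.$$

This is a standard tool in matrix completion; compare Bhojanapalli and Jain (2014). Recall that $\nu\|\Xi\|\le C\alpha$. For (11), take unit vectors $u,v$ and put $y_i=u_iG[i]$, $z_j=v_j\Gamma G[j]$. For (12), test against $Y$ with $\|Y\|_F=1$ and put $y_i=G[i]\otimes Y[i]$, $z_j=A[j]\otimes G'[j]$.

Row $l$ of the matrix in (13) is $B[l]^T\sum_j\Xi_{lj}G[j]G'[j]^T$. It therefore suffices to show $\omega_l(G,G')\le C\alpha xx'$. Define

$$|R|_l=\Big\|\sum_j|\Xi_{lj}|\,R[j]R[j]^T\Big\|^{1/2}.$$

Cauchy–Schwarz gives $\omega_l(R,R')\le|R|_l|R'|_l$. From $|\Xi_{lj}|\le\Xi_{lj}+2$ and (10) we get $|G_k^l|_l\le Cx$. From $|\Xi_{lj}|\le1/q$ we get

$$|G-G_k^l|_l\le x\sqrt{\nu/q}\le\alpha x .$$

The same bounds hold for $G'$. Expand $G$ and $G'$ around $G_k^l$ and $G_{k'}^l$. The leading term is bounded by (10), and each of the other three is at most $C\alpha xx'$. ∎

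### Proof of Theorem 3

**Step 1: an induction.** Put

$$x_k=1+2\max_l\|G_k-G_k^l\|_F/\sqrt\nu .$$

Any two of $G_k,G_k^1,\dots,G_k^N$ differ by at most $(x_k-1)\sqrt\nu$ in Frobenius norm. By (9), all of them are $(k,x_k)$-regular. We claim that for $-1\le k\le k_0$ and all $l$,

$$\|H_k\|,\|H_k^l\|\le C\alpha t_k\le t_k/8,\qquad x_k\le2,\qquad\|X_{k+1}-X_{k+1}^l\|_F\le t_k\sqrt\nu .\tag{14}$$

The claim is trivial for $k=-1$. Assume it for $k-1$. By Lemma 7,

$$M-X_k^l=G_{k-1}^l\Gamma(G_{k-1}^l)^T,\qquad\|\Gamma\|\le16t_k,$$

and $M-X_k$ has a similar representation. By (11), both $H_k$ and $H(X_k^l)$ have norm at most $C\alpha t_k$, where $C$ does not depend on $k$. The matrix $H_k^l$ is $H(X_k^l)$ with row and column $l$ set to zero. This proves the first part of (14).

Let $z=H(X_k^l)e_l$. The diagonal of $H(X_k^l)$ vanishes, so

$$H_k-H_k^l=\Xi\circ(X_k^l-X_k)+e_lz^T+ze_l^T .$$

We multiply each of the three terms by $G_k^l$.

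For the first term, apply (8) to $X_k-X_k^l$ and then use (12), (13) and the induction hypothesis. This gives

$$\|(\Xi\circ(X_k^l-X_k))G_k^l\|_F\le C\alpha x_k\|X_k-X_k^l\|_F\le C\alpha x_kt_k\sqrt\nu .$$

For the second term,

$$(G_k^l)^Tz=\sum_jE_{lj}G_k^l[j]+\Big(\sum_j\Xi_{lj}G_k^l[j]G_{k-1}^l[j]^T\Big)\Gamma^TG_{k-1}^l[l].$$

By (9) and (10), this has norm at most $C\alpha x_kt_k\sqrt\nu$.

For the third term, $\|z\|\,\|G_k^l[l]\|\le C\alpha t_k\sqrt\nu$.

Altogether $\|(H_k-H_k^l)G_k^l\|_F\le C\alpha x_kt_k\sqrt\nu$ for every $l$. Lemma 8 gives $x_k-1\le C\alpha x_k$. Since $x_k$ is finite and $c_0$ is small, $x_k\le2$. Lemma 8 then gives $\|X_{k+1}-X_{k+1}^l\|_F\le C\alpha t_k\sqrt\nu\le t_k\sqrt\nu$. This proves (14).

**Step 2: contraction.** Let $d_k=\|X_{k+1}-X_k\|_F$. By Lemma 7(2), $d_{\bar J}\le4\sqrt N\tau$. For $\bar J<k\le k_0$, the thresholds $t_k$ and $t_{k-1}$ both equal $\tau$. By (8), we can write $X_k-X_{k-1}=G_{k-1}A^T+BG_{k-2}^T$. Lemmas 8 and 10 give

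$$d_k\le6\|(\Xi\circ(X_k-X_{k-1}))G_{k-1}\|_F\le C\alpha d_{k-1}\le d_{k-1}/2 .\tag{15}$$

To continue beyond $k_0$, consider the ball $\mathcal B=\{X:\|X-X_{k_0}\|_F\le\tau/N^2\}$. For $X\in\mathcal B$, (7) gives $\|H(X)-H_{k_0}\|_F\le\tau/N$. Hence $\|H(X)\|\le C\alpha\tau\le\tau/8$. By Lemma 8,

$$\|G(H(X),\tau)-G_{k_0}\|_F\le6/N\le\sqrt\nu ,$$

so $G(H(X),\tau)$ is $(k_0,3)$-regular. Consequently (15) also holds whenever $X_{k-2},X_{k-1},X_k\in\mathcal B$.

By the choice of $k_0$, we have $2d_{k_0-1}\le16N^{-7/2}\tau\le\tau/N^2$. Induction now shows that $X_k\in\mathcal B$ for all $k\ge k_0-1$, and that (15) holds for all $k>\bar J$. Thus $X_k$ converges to some $X^*\in\mathcal B$, and

$$\|X_k-X^*\|_F\le8\sqrt N\,\tau\,2^{-(k-\bar J)}\qquad(k\ge\bar J).$$

By Lemma 7, every $X_k$ has rank at most $\operatorname{rank}M$.

**Step 3: the limit.** We have $X^*=S_\tau(W(X^*))$. Equivalently,

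$$Z^*:=W(X^*)-X^*=q^{-1}\mathcal A^*(b-\mathcal A(X^*))\in\tau\,\partial\|X^*\|_*,$$

so $X^*$ solves (1). Since $X^*\in\mathcal B$, we have $\|H(X^*)\|\le\tau/8$, and $G=G(H(X^*),\tau)$ is $(k_0,3)$-regular. Lemma 7 gives the bounds in part 1, including $|X^*_{ij}-M_{ij}|\le72\nu\tau$.

Let $Q$ be as in Lemma 7 for $W(X^*)$. Suppose $\xi$ is the symmetric form of a matrix and $(I-QQ^T)\xi(I-QQ^T)=0$. As in (8), $\xi=GA^T+BG^T$ with $\|A\|_F,\|B\|_F\le2\|\xi\|_F$. By (12) and (13),

$$|\langle\xi,\Xi\circ\xi\rangle|\le4\|\xi\|_F\|(\Xi\circ\xi)G\|_F\le C\alpha\|\xi\|_F^2\le\tfrac12\|\xi\|_F^2 .$$

In rectangular form this is (6). Every tangent vector at $X^*$ is such a $\xi$, which proves part 2.

Let $X$ be any other solution. Strict convexity of the squared loss gives $\mathcal A(X)=\mathcal A(X^*)$, and hence $Z^*\in\tau\,\partial\|X\|_*$. The range of $X$ therefore lies in the singular subspace of $Z^*$ with singular value $\tau$, which is the range of $Q$. So (6) applies to $X-X^*$ and gives $X=X^*$.

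**Step 4: the sequence (5).** We have $q^{-1}\mathcal A^*(b)=M+H_0$, with $\|H_0\|\le t_0/8$ and $2\|M\|\le t_0\le\max\{\tau,4\|M\|\}$. Therefore $J\le\bar J$. Also

$$\|M\|\le2^J\tau+\tau/8+\|M\|/2,$$

so $\|M\|\le3\cdot2^J\tau$. The iterates $X_k$ remain zero while the threshold is at least $\|M+H_0\|$. Hence $X^{(k)}=X_{k+\bar J-J}$ for all $k\ge0$, and part 3 follows from Step 2. ∎

### Proof of Lemma 4

We return to rectangular matrices. NT commutes with rescaling and with orthogonal changes of bases. We may therefore take $\tau=1$ and $X^*=\operatorname{diag}(\Sigma,0)$. Let $T$ be the tangent space at $X^*$ and $\Pi$ the orthogonal projection onto it. Use the chart

$$\xi=\begin{pmatrix}\xi_0&\xi_1\\\xi_2&0\end{pmatrix}\in T\ \longmapsto\ \chi(\xi)=\begin{pmatrix}\Sigma+\xi_0&\xi_1\\\xi_2&\xi_2(\Sigma+\xi_0)^{-1}\xi_1\end{pmatrix}.$$

Its inverse is $X\mapsto\Pi(X-X^*)$. It covers all points of $\mathcal M_{r^*}$ within $1/(2\vartheta)$ of $X^*$, and there $\|\xi\|_F\le\|\chi(\xi)-X^*\|_F\le2\|\xi\|_F$.

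Call a map *controlled* if it and its first three derivatives are bounded by $\vartheta^c$ on a ball of radius $\vartheta^{-c}$ about the origin, for an absolute $c$. By the chain rule, this property survives a bounded number of the following operations:

- sums, products and compositions;
- inverses of matrices with singular values in $[\vartheta^{-c},\vartheta^c]$;
- square roots of positive definite matrices with eigenvalues in that interval;
- exponentials of matrices of norm at most $1$.

For the square root, the derivative bounds follow by differentiating $B^2=Y$ and solving the resulting Lyapunov equations.

*The objective.* Put $R_1=(\Sigma+\xi_0)^{-1}\xi_1$ and $R_2=\xi_2(\Sigma+\xi_0)^{-1}$, and define

$$U=\mathrm{uf}\binom{I}{R_2},\qquad U_\perp=\mathrm{uf}\binom{-R_2^T}{I},\qquad V_\perp=\mathrm{uf}\binom{-R_1}{I},$$

$$B=(U^T\chi\chi^TU)^{1/2},\qquad V=\chi^TUB^{-1}.$$

These maps are controlled, $\chi=UBV^T$, and $U_\perp,V_\perp$ are orthonormal complements of $U,V$. With $Z^*=q^{-1}\mathcal A^*(b-\mathcal A(X^*))$, which has norm at most $1$, the function

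$$h(\xi):=\frac{F(\chi)-F(X^*)}q=\frac{\|\mathcal A(\chi-X^*)\|^2}{2q}-\langle Z^*,\chi-X^*\rangle+\operatorname{tr}B-\operatorname{tr}\Sigma$$

is controlled. Optimality of $X^*$ gives $h(\xi)\ge\|\mathcal A(\chi-X^*)\|^2/(2q)$. By (6), $\nabla h(0)=0$ and $\nabla^2h(0)\succeq\frac12I$.

*The metric and the retraction.* Write

$$\dot U=UA_1+U_\perp L_1,\qquad\dot V=VA_2+V_\perp L_2,$$

with $A_1,A_2$ skew-symmetric, and use $w=(A_1,L_1,\dot B,A_2,L_2)$ as coordinates on the tangent space of the factors. The Gram operator $\mathcal G(\xi)$ of (2) in these coordinates is controlled, with eigenvalues in $[\vartheta^{-c},\vartheta^c]$. The map

$$\mathcal D(\xi)w=\Pi(\dot UBV^T+U\dot BV^T+UB\dot V^T)$$

is also controlled. Differentiating $\Pi(UBV^T-X^*)=\xi$ produces a right inverse of $\mathcal D(\xi)$ of norm at most $\vartheta^c$.

It follows that the quotient metric $g=(\mathcal D\mathcal G^{-1}\mathcal D^T)^{-1}$, its inverse, and the horizontal lift $\mathcal G^{-1}\mathcal D^Tg$ are controlled. In particular, the Christoffel symbols $\Gamma^a$ of $g$ are bounded by $\vartheta^c$. By (3), the retraction in the chart is a controlled map of $(\xi,v)$. It therefore has the form $\xi+v+O(\vartheta^c\|v\|_F^2)$.

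*The step.* In the chart, the Newton equation reads

$$\Big(\nabla^2h(\xi)-\sum_a\partial_ah(\xi)\,\Gamma^a(\xi)\Big)v=-\nabla h(\xi).$$

The operator on the left is $\nabla^2h(0)+O(\vartheta^c\|\xi\|_F)$. The right side is $-\nabla^2h(0)\xi+O(\vartheta^c\|\xi\|_F^2)$. On a ball of radius $\vartheta^{-c}$ the equation is thus uniquely solvable, with $v=-\xi+O(\vartheta^c\|\xi\|_F^2)$. The retracted point has coordinate $O(\vartheta^c\|\xi\|_F^2)$, as claimed. ∎

### Proofs of Theorem 5 and Corollary 6

*Part 1.* The first assertion follows from $\|W(X^*)-M\|\le\tau/8$ and Weyl's inequality.

For the second, fix $\Omega$ and let $\mathcal C$ be the spectral norm ball of radius $\lambda$. The residual $y=b-\mathcal A(X^*)$ minimizes $\frac12\|y\|^2-\langle b,y\rangle$ subject to $\mathcal A^*(y)\in\mathcal C$. Drusvyatskiy and Lewis (2011) prove that, for a proper convex function $\phi$ and almost every $b$, any minimizer $y$ of $\phi-\langle b,\cdot\rangle$ satisfies $b\in\operatorname{ri}\partial\phi(y)$.

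The origin is interior to $\mathcal C$, so the chain rule for normal cones applies. Hence, for almost every $b$, we have $b-y=\mathcal A(X)$ for some $X$ in the relative interior of the normal cone to $\mathcal C$ at $\mathcal A^*(y)$. This $X$ solves (1), and its rank is the multiplicity of $\lambda$ as a singular value of $\mathcal A^*(y)$. By uniqueness, $X=X^*$. Thus no singular value of $W(X^*)$ equals $\tau$.

*Part 2.* We have $\|W(X)-W(X^*)\|\le N\|X-X^*\|_F$. By Weyl's inequality, $\operatorname{rank}X^{(k+1)}=r^*$ whenever $k\ge J$ and $\|X^{(k)}-X^*\|_F<\eta/N$. The nonzero singular values of $X^*$ lie in $[\eta,\|M\|]$, so Lemma 4 applies with the stated $\vartheta$.

By Theorem 3(3), $J=O(\log\vartheta)$. After $O(\log\vartheta)$ further steps the rank is permanently $r^*$ and $\|X^{(k)}-X^*\|_F\le\frac12\vartheta^{-c}\tau$. Lemma 4 and induction give $\vartheta^c\delta_l\le2^{-2^l}$.

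*Part 3.* The Douglas–Rachford sequence in the proof of Lemma 2 converges (Lions and Mercier 1979). By uniqueness, $X^{(k)}$ and $Y^{(k)}$ tend to $X^*$. The matrix thresholded in (4) therefore tends to $X^*+(q/\beta)Z^*$. Since $\eta>0$, this limit has $r^*$ singular values strictly above $\lambda/\beta$, and all the others are strictly below. The rank is eventually $r^*$, and Lemma 4 applies as in part 2. ∎

*Proof of Corollary 6.* For $i\le r$, we have $\sigma_i(X^*)\ge\sigma_i(M)-\frac98\tau\ge\frac7{16}\sigma_i(M)$. Hence $\|b\|\le\frac{32}7\sqrt q\,\|X^*\|_F$.

The matrix $X^*$ lies in its own tangent space. By (6), its part outside $\Omega$ has norm at least $\sqrt{5/8}\,\|X^*\|_F$. For $k\le1/(10\sqrt q)$, Lemma 2 then gives

$$\|X^{(k)}-X^*\|_F\ge\Big(\sqrt{\tfrac58}-\tfrac{16}{35}\Big)\|X^*\|_F>\tfrac14\|X^*\|_F.\qquad∎$$
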